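# Exact efficiency bounds in high-dimensional sparse heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by reweighting in a sparse heteroscedastic linear model with $N$ observations, $n\gtrsim N$ predictors and sparsity $\sqrt N\ll s\ll N/\log n$. The second moment matrix $\Sigma_x$ of the predictors is known, and their law is otherwise unknown. Under homoscedasticity, this is enough to attain the classical efficiency bound. We show that under heteroscedasticity it is not, even if every error variance is known. Near Gaussian and conditionally Gaussian designs, the exact local minimax variance of a coefficient is the corresponding diagonal entry of
$$\Big(\mathbb E\frac{XX^T}{g+\rho}\Big)^{-1}-\rho\,\Sigma_x^{-1},\qquad\text{where}\quad \mathbb E\frac{\rho}{g+\rho}=\frac{n}{n+N}$$
and $g$ is the conditional error variance. As $n/N$ grows, the bound rises from the weighted least squares variance to the sandwich variance of ordinary least squares. In particular, when $n\gg N$ and the relevant row of $\Sigma_x^{-1}$ is sparse, the unweighted debiased Lasso is efficient. We give a polynomial-time estimator that is valid for all sub-Gaussian designs and comes arbitrarily close to the bound.

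## 1 Introduction

The standard remedy for unequal error variances is to weight each observation by its inverse variance. Aitken's theorem [1] says that these weights are optimal. Ordinary least squares with sandwich standard errors [22] is then regarded as a safe but inefficient fallback. This paper shows that the ranking changes in high dimensions, and finds what replaces it.

**Problem setup.** We observe i.i.d. pairs $(X_i,y_i)\in\mathbb R^n\times\mathbb R$, for $i=1,\dots,N$, with
$$y_i=X_i^T\beta^*+\varepsilon_i,\qquad \varepsilon_i\mid X_i\sim N(0,W_i),\qquad \|\beta^*\|_0\le s. \tag{1}$$
Our target is one coordinate $\beta_j^*$. A model $g(X_i,\beta^*)$ for the variance $W_i$ is available, and $\Sigma_x=\mathbb E X_iX_i^T$ is known. In fixed dimension, weighted and ordinary least squares have asymptotic covariance matrices
$$\Theta^*=\big(\mathbb E[X_iX_i^T/W_i]\big)^{-1}\quad\text{and}\quad V^{\rm ols}=\Sigma_x^{-1}\,\mathbb E[W_iX_iX_i^T]\,\Sigma_x^{-1}. \tag{2}$$

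Carroll [5] proved that $\Theta^*$ remains attainable in fixed dimension when the variance function is unknown but smooth. Wang and Loh [21] attained $\Theta^*$ in high dimensions with a weighted one-step correction of the Lasso. They assumed that $s^2(\log n)^2\ll\sqrt N$ and that $\Theta^*$ itself has sparse rows, and they left the efficiency bound as an open problem. The Lasso, however, is consistent throughout the much wider range $s\log n\ll N$. Under homoscedasticity, knowing $\Sigma_x$ yields the classical variance in that entire range [4, 10].

**Our contributions.** We address two questions.

(a) *Is the weighted least squares variance attainable beyond square-root sparsity?*

(b) *If it is not, what is the smallest attainable variance, and which weights achieve it?*

The answers are as follows.

(a) In Section 2, we prove a lower bound $V^*_{jj}$ on the asymptotic variance of all estimators, including those that are told the error variances. When $n\asymp N$, it lies strictly between $\Theta^*_{jj}$ and $V^{\rm ols}_{jj}$, unless these coincide (Theorem 1). When $n\gg N$, it equals $V^{\rm ols}_{jj}$ asymptotically, so reweighting brings no first-order gain (Theorem 2).

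(b) In Section 3, we show that the bound is exact (Theorem 3 and Corollary 1). The optimal weights are $1/(W_i+\rho)$, where $\rho$ solves a scalar equation. They are combined with bias corrections of increasing order, each of which contributes to the limiting variance.

The obstruction is that weighting replaces $\Sigma_x$ by a weighted Gram matrix, which must be learned from the sample.

**Related work.** The debiased Lasso is due to [24, 19, 9], and Janková and van de Geer [8] proved its efficiency for $s\log n\ll\sqrt N$. Cai and Guo [4] showed that, for unknown $\Sigma_x$, even the $\sqrt N$ rate is lost beyond this range. For known $\Sigma_x$ and homoscedastic errors, see [4, 10, 2, 18]. The proof of Theorem 2 adapts the hidden sparse confounder of [4] so that $\Sigma_x$ stays fixed.

Robins and Ritov [17] and Young and Shah [23] argued that an efficient influence function may depend on features of the design that cannot be learned. The latter optimize over a restricted class of estimating equations. Closest to our formula is the work of Escanciano and Terschuur [7], who minimize the total variance of a moment function and its pairwise bias correction. Our Proposition 1 expresses a trade-off of the same kind. Here corrections of all orders enter, their total price is a fixed point, and the lower bound covers arbitrary estimators.

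Our corrections are U-statistics of the type used by Robins et al. [16] and Kong and Valiant [12]. Lu [13] studies linear functionals when $n\asymp N$, with a lower bound that also ties the regression vector to a random perturbation of the design. We further use the cavity method [14] and Maurey's random sparsification [15].

**Notation.** We write $X$ for a generic predictor vector, $\mathbf X$ for the design matrix, $W=\operatorname{diag}(W_i)$ and $\kappa=n/N$. The operator, Frobenius and sub-Gaussian norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_2}$. The standard normal distribution function is $\Phi$. Total variation distance and Kullback–Leibler divergence are TV and KL. Limits are taken as $N\to\infty$, and all objects other than named constants may depend on $N$. The constant $C$ may change from line to line.

## 2 Lower bounds under heteroscedasticity

Fix constants $0<L_1<L_2$ and $\sigma_x>0$. Let $\mathcal P$ be the set of laws $P$ on $\mathbb R^n$ with
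$$\mathbb E_PXX^T=\Sigma_x\quad\text{and}\quad\|v^T\Sigma_x^{-1/2}X\|_{\psi_2}\le\sigma_x\|v\|_2\ \text{ for all }v.$$
The model $\mathcal M$ consists of the triples $(P,\beta^*,\omega)$ with $P\in\mathcal P$, $\|\beta^*\|_0\le s$ and $\omega:\mathbb R^n\to[L_1,L_2]$. The data follow (1) with $X_i\sim P$ and $W_i=\omega(X_i)$.

**Assumption 1.** We have $n\gtrsim N$, $s\to\infty$ and $s\log n=o(N)$. The eigenvalues of $\Sigma_x$ lie between two positive constants.

**Assumption 2.** The variance model satisfies $L_1\le g\le L_2$. There is a constant $L_g$ such that $\mathbb E_P|g(X,\beta)-g(X,\beta')|\le L_g\|\beta-\beta'\|_2$ for all $P\in\mathcal P$ and all $\beta,\beta'$.

Efficiency is a local notion, so we fix a reference point $(P_0,\beta^0)$. Write $g_0=g(\cdot,\beta^0)$, and let $\mathbb E_0$ be expectation under $P_0$.

**Assumption 3.** The law $P_0$ belongs to $\mathcal P$, with $\sigma_x/2$ in place of $\sigma_x$. There is a set $T$ of at most $s/2$ indices, containing $j$ and the support of $\beta^0$, such that:

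(a) $g_0(x)$ depends only on $x_T$;

(b) under $P_0$, the residual $\tilde X=X_{T^c}-(\Sigma_x)_{T^cT}(\Sigma_x)_{TT}^{-1}X_T$ is centered Gaussian and independent of $X_T$.

These conditions cover Gaussian designs with a bounded Lipschitz variance function of $x^T\beta$, including all four examples in [21]. The law of $X_T$ need not be Gaussian, so $X_T$ may contain an intercept or binary variables.

For $\eta>0$, let $\mathcal M(\eta)$ be the set of triples in $\mathcal M$ with
$$\mathrm{TV}(P,P_0)\le\eta,\qquad\|\beta^*-\beta^0\|_2\le\eta,\qquad\mathbb E_P|\omega(X)-g(X,\beta^*)|\le\eta. \tag{3}$$
Define $\rho$ and $V^*$ by
$$\mathbb E_0\frac{\rho}{g_0+\rho}=\frac{n}{n+N},\qquad V^*=\Big(\mathbb E_0\frac{XX^T}{g_0+\rho}\Big)^{-1}-\rho\,\Sigma_x^{-1}. \tag{4}$$
By monotonicity, $\rho$ is unique and lies in $[\kappa L_1,\kappa L_2]$. From now on, the matrices in (2) are evaluated at $(P_0,g_0)$. The following comparison is proved in Appendix B.

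**Proposition 1.** Let $a_0=X^T\Sigma_x^{-1}e_j$. Then
$$V^*_{jj}=\min\big\{\mathbb E_0[g_0a^2]+\rho\,\mathbb E_0(a-a_0)^2:\ a\in L^2(P_0),\ \mathbb E_0[aX]=e_j\big\}. \tag{5}$$
We have $\Theta^*_{jj}\le V^*_{jj}\le V^{\rm ols}_{jj}$, and both inequalities are strict unless $\Theta^*_{jj}=V^{\rm ols}_{jj}$. Moreover, $V^{\rm ols}_{jj}-V^*_{jj}\le CN/n$.

We measure performance by the best coverage that an interval of given length can guarantee:
$$\mathcal R_N(\eta,z)=\sup_{\hat b}\ \inf_{\mathcal M(\eta)}\ \mathbb P\Big(\sqrt N\,|\hat b-\beta_j^*|\le z\sqrt{V^*_{jj}}\Big).$$
The supremum is over all estimators, which may depend on $P_0$, $\beta^0$, $g$ and $s$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, that $n\asymp N$, and that $s/\sqrt N\to\infty$. Then for all $\eta,z>0$,
$$\limsup_{N\to\infty}\mathcal R_N(\eta,z)\le2\Phi(z)-1. \tag{6}$$

The proof is in Section 6.1. The next theorem, proved in Section 6.2, treats larger dimensions.

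**Theorem 2.** Suppose that Assumptions 1–3 hold, that $\Sigma_x^{-1}e_j$ is supported on $T$, and that
$$n/N\to\infty,\qquad s\log(1+\sqrt n/s)/\sqrt N\to\infty. \tag{7}$$
Then $V^*_{jj}=V^{\rm ols}_{jj}+o(1)$, and (6) holds for all $\eta,z>0$.

**Remark 1.** Both proofs use only triples with $\omega=g_0$. The bounds therefore hold when the variances are known exactly, and in every larger model, such as one with a separate variance parameter or an unknown variance function. Likewise, all designs in the proofs have the same $\Sigma_x$, so no further assumption on $\Sigma_x$ can restore $\Theta^*$. These designs also have the same mean as $P_0$ if $X_T$ contains an intercept, or if $P_0$ is symmetric and $g_0$ is even.

**Remark 2.** Given $n/N\to\infty$, condition (7) holds whenever $s\gg\sqrt N$. If $n\ge N^{1+c}$ for some $c>0$, it is equivalent to $s\log n\gg\sqrt N$, and this threshold is sharp. Indeed, for $s\log n\ll\sqrt N$ and known variances, the estimator of [9] applied to $(X_i,y_i)/\sqrt{W_i}$ has asymptotic variance at most $\Theta^*_{jj}$. Some sparsity condition on $\Sigma_x^{-1}e_j$ is needed even under homoscedasticity [18].

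## 3 Attaining the bound

We start from a one-step estimator with weights $1/(g+\rho)$. It is biased because the weighted Gram matrix is unknown. We estimate that bias from other observations, then the bias of the correction, and so on. The final correction is unweighted, so it involves only $\Sigma_x$ and leaves no bias. The law $P_0$ serves as a working model, for instance $N(0,\Sigma_x)$. It affects the variance of the estimator but not its validity.

---

**Algorithm 1** Multi-step estimator of $\beta^*$

**Input:** the data, $\Sigma_x$, $g$, $P_0$, integers $B>K\ge0$, and $N_0$ with $s\log n\ll N_0\ll N$.

**Output:** an estimator $\tilde\beta$ and a variance estimate $\hat V$.

1. Compute the Lasso $\hat\beta$ from $N_0$ observations, with penalty $\lambda=C\sqrt{L_2\log n/N_0}$ for a large constant $C$.

2. Let $\hat g=g(\cdot,\hat\beta)$, and let $\hat\rho$ solve the first equation of (4) with $\hat g$ in place of $g_0$. Set $\hat w=1/(\hat g+\hat\rho)$ and $\hat\Gamma=(\mathbb E_0[\hat wXX^T])^{-1}$.

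3. Form disjoint blocks $I_1,\dots,I_B$ of size $m=\lfloor(N-N_0)/B\rfloor$ from the other observations. With $\hat\varepsilon_i=y_i-X_i^T\hat\beta$ and $\hat w_i=\hat w(X_i)$, set
$$\xi_b=\frac1m\sum_{i\in I_b}\hat w_i\hat\Gamma X_i\hat\varepsilon_i,\qquad\xi_b^0=\frac1m\sum_{i\in I_b}\Sigma_x^{-1}X_i\hat\varepsilon_i,\qquad A_b=\frac1m\sum_{i\in I_b}(\Sigma_x^{-1}-\hat w_i\hat\Gamma)X_iX_i^T.$$

4. With Ave denoting the average over ordered tuples of distinct blocks, set
$$\tilde\beta=\hat\beta+\sum_{k=0}^{K-1}\operatorname{Ave}\,A_{b_1}\cdots A_{b_k}\xi_{b_{k+1}}+\operatorname{Ave}\,A_{b_1}\cdots A_{b_K}\xi^0_{b_{K+1}}. \tag{8}$$

5. Write (8) as $\tilde\beta_j=\hat\beta_j+\sum_ia_i\hat\varepsilon_i$, and set $\hat V=N\sum_ia_i^2\hat\varepsilon_i^2$.

---

For $K=0$, this is the unweighted debiased Lasso with sample splitting and sandwich standard errors. For fixed $B$ and $K$, step 4 takes a bounded number of matrix–vector products.

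**Theorem 3.** Suppose that Assumptions 1–3 hold. Fix $B>K$, and suppose that $n\asymp N$ or $K=0$.

(a) Along every sequence of triples in $\mathcal M$, we have $\mathbb E[\tilde\beta\mid\hat\beta]=\beta^*$ and
$$\sqrt N(\tilde\beta_j-\beta_j^*)\big/\sqrt{\hat V}\xrightarrow{d}N(0,1).$$

(b) Suppose in addition that the triples lie in $\mathcal M(\eta_N)$ with $\eta_N\to0$. If $n\asymp N$, $K\ge1$ and $B\ge K(K+1)$, then
$$|\hat V-V^*_{jj}|\le C\Big\{\frac{K^2}B+\Big(1-\frac{L_1}{L_2}\Big)^{K-1}\Big\}+o_{\mathbb P}(1),$$
where $C$ does not depend on $B$ or $K$. If $n/N\to\infty$ and $K=0$, then $\hat V=V^*_{jj}+o_{\mathbb P}(1)$.

The proof is in Section 6.3. Together, the three theorems identify the efficiency bound.

**Corollary 1.** Under the conditions of Theorem 1 or of Theorem 2, for every $z>0$,
$$\lim_{\eta\downarrow0}\liminf_{N\to\infty}\mathcal R_N(\eta,z)=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\eta,z)=2\Phi(z)-1.$$

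## 4 Examples

### 4.1 The effective noise level

Put $v=\rho/\kappa$. The first equation of (4) becomes
$$\mathbb E_0\,\frac{g_0-v}{g_0+\kappa v}=0. \tag{9}$$
This is Bruggeman's equation [3] for the effective conductivity of a random mixture in dimension $1+\kappa$. Its solution moves from the harmonic mean of $g_0$ at $\kappa=0$ to the arithmetic mean as $\kappa\to\infty$.

Let $P_0=N(0,\Sigma_x)$, and let $g_0$ be a function of $t=X^T\beta^0/\sigma$, where $\sigma^2=(\beta^0)^T\Sigma_x\beta^0>0$. With $w=1/(g_0+\rho)$, formula (4) gives
$$V^*=v\,\Sigma_x^{-1}+\Big(\frac1{\mathbb E_0[wt^2]}-\frac1{\mathbb E_0w}\Big)\frac{\beta^0(\beta^0)^T}{\sigma^2}.$$
A coefficient with $\beta_j^0=0$ is thus exactly as hard to estimate as under homoscedastic noise of variance $v$.

### 4.2 Data from two sources

Suppose that under $P_0$, the $j$th predictor is standardized, is independent of the others, and does not enter $g_0$. Then $V^*_{jj}=v$. If half of the observations have variance 1 and half have variance 100, equation (9) gives the following values.

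| $n/N$ | $\to0$ (weighted) | $1/2$ | $1$ | $2$ | $10$ | $\to\infty$ (unweighted) |
|---|---|---|---|---|---|---|
| $v$ | 1.98 | 3.69 | 10 | 27.1 | 45.7 | 50.5 |

Now let a fraction $\pi$ of the observations have variance $L_1$, and the rest variance 1. As $L_1\downarrow0$,
$$v\to\Big(1-\pi\,\frac{n+N}{n}\Big)_+.$$
Hence arbitrarily precise observations improve the bound by only a bounded factor, unless their share reaches $n/(n+N)$.

## 5 Discussion

Several questions remain. First, the last condition in (3) allows an arbitrarily small error in the variance model, in the spirit of Carroll and Ruppert [6]. If a variance model that depends on $\beta$ is trusted exactly, the squared residuals carry further information about $\beta^*$ [11]. Our lower bounds do not cover that case.

Second, when $n\asymp N$, we have not determined the bound for $\sqrt N/\log n\lesssim s\lesssim\sqrt N$.

Finally, Assumption 3(b) makes the norms of the rows concentrate. For designs with widely varying leverages, we expect that $\rho$ must vary with the observation.

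## 6 Proofs of main results

Lemmas 1–5 are proved in Appendix A. Lemmas 6–8 are general inequalities, stated and proved in Appendix B.

**Canonical coordinates.** Let $\tilde\Sigma$ be the covariance of $\tilde X$ under $P_0$, and put $Z=(\Sigma_x)_{TT}^{-1/2}X_T$ and $G=\tilde\Sigma^{-1/2}\tilde X$. Then $(Z,G)=\Lambda^{-1}X$ for a matrix with $\Lambda\Lambda^T=\Sigma_x$. The regression vector becomes $\Lambda^T\beta^*$, and the target is its inner product with $u=\Lambda^{-1}e_j$.

If $\Sigma_x^{-1}e_j$ is supported on $T$, then $u$ lies in the $Z$ block, because $u^T\Lambda^{-1}X=a_0$. Otherwise we arrange this by rotating $G$ and moving one of its coordinates into $Z$.

Unless stated otherwise, we work in these coordinates. Thus $X=(Z,G)$, $\Sigma_x=I$, $\|u\|_2\asymp1$, and $g_0$ is a function of $Z$. Under $P_0$, the vector $G\sim N(0,I_p)$ is independent of $Z$, and $n-p=o(N)$.

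Both lower bounds use the following reduction.

**Lemma 1.** Let $V=V^*_{jj}+o(1)$. Suppose that for every $\epsilon>0$ there are priors on triples, indexed by $t\in\mathbb R$, and a vector $\nu=\nu(\mathbf X)\in\mathbb R^N$, with the following properties for each fixed $t$.

(i) The prior has $\omega=g_0$ and $\beta_j^*=\beta_j^0+tV/\sqrt N$, and gives mass $1-o(1)$ to $\mathcal M(\eta)$.

(ii) The marginal law of the data is within total variation distance $\epsilon t^2+o(1)$ of a law $\mathbb Q_t$. Under $\mathbb Q_t$, the law of $\mathbf X$ does not depend on $t$, and $y\mid\mathbf X\sim N(\mathbf X\beta^0+t\nu/\sqrt N,\,W)$.

(iii) The information $\mathcal I=\nu^TW^{-1}\nu/N$ satisfies $\mathbb E\mathcal I\le(1+\epsilon)V$ under $\mathbb Q_t$, for large $N$.

Then (6) holds.

### 6.1 Proof of Theorem 1

We first hide several random directions in the design without changing $\Sigma_x$. We then perturb $\beta^0$ along these directions and compute the information in the posterior mean of the perturbation. Finally, we show that only this posterior mean matters, and that the perturbation can be made sparse.

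#### 6.1.1 Step 1: the designs

Let $V=V^*_{jj}$, $w=1/(g_0+\rho)$ and $\Gamma_Z=(\mathbb E[wZZ^T])^{-1}$. Define
$$a=wZ^T\Gamma_Zu,\qquad f=Z^Tu-a,\qquad\chi=(1+\kappa)g_0w-1,\qquad h_0=(\Gamma_Z-\rho I)u.$$
The function $\chi$ is bounded, $\|f\|_{\psi_2}\le C$, and $a$ is the minimizer in (5). Direct substitution and Proposition 1 give
$$\mathbb E[fZ]=0,\qquad Z^Th_0+\rho f=g_0a,\qquad V=u^Th_0=\mathbb E[g_0a^2]+\rho\,\mathbb Ef^2. \tag{10}$$
By (4), $\mathbb E[g_0w]=1/(1+\kappa)$. Hence $\mathbb E\chi=0$, and $r=\mathbb E\chi^2/\kappa$ satisfies
$$\kappa(1-r)=(1+\kappa)^2\,\mathbb E[g_0w(1-g_0w)]=\rho\,\mathbb E[(1+\chi)^2/g_0]. \tag{11}$$
The right side is at least $\rho/L_2$, so $r\le\bar r:=1-L_1/L_2$.

Fix a small $\theta_0>0$, then an integer $D$, then a small $\delta>0$. Let $\theta_l=2^{-l}\theta_0$ and $J=\operatorname{diag}(\theta_1,\dots,\theta_D)$. With $\mathbf 1\in\mathbb R^D$ the vector of ones, put
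$$\mu(Z)=\delta f\mathbf 1,\qquad S(Z)=I_D+\chi J-\delta^2\,\mathbb Ef^2\,\mathbf 1\mathbf 1^T.$$
For $U\in\mathbb R^{p\times D}$ with orthonormal columns, define a design $P_U$ as follows. The law of $Z$ is the same as under $P_0$. Given $Z$,
$$\zeta:=U^TG\sim N(\mu(Z),S(Z)), \tag{12}$$
and $(I-UU^T)G$ is an independent standard Gaussian vector on the orthogonal complement.

Since $\mathbb E[fZ]=0$ and $\mathbb E\chi=0$, we have $\mathbb E\zeta Z^T=0$ and $\mathbb E\zeta\zeta^T=I_D$. So $P_U$ has second moment matrix exactly $I$.

We can realize $P_U$ as $G=G_0+U\{\mu+(S^{1/2}-I)U^TG_0\}$ with $(Z,G_0)\sim P_0$. This raises the sub-Gaussian constant by at most $C(\theta_0+\delta\sqrt D)$. Also,
$$\mathrm{KL}(P_U\|P_0)\le C\,\mathbb E\big(\|\mu\|_2^2+\|S-I\|_F^2\big)\le C(\theta_0^2+D\delta^2).$$
Thus we can choose $\theta_0$, independently of $D$, so that $P_U\in\mathcal P$ and $\mathrm{TV}(P_U,P_0)\le\eta$ for all small $\delta$. By [20, Theorem 5.39], there is a constant $C_0$, depending only on $\sigma_x$ and $\sup\kappa$, such that the event
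$$\mathcal E=\{\|\mathbf X^T\mathbf X/N\|_{op}\le C_0\}$$
has probability $1-o(1)$.

#### 6.1.2 Step 2: the information

Draw $U$ from the uniform distribution, and then draw the rows of $\mathbf X$ independently from $P_U$. Let $\hat U=\mathbb E[U\mid\mathbf X]$, and let $\mathcal C$ be the posterior covariance of $U$, viewed as a vector in $\mathbb R^{pD}$. Define
$$\hat\zeta_i=\hat U^TG_i=\mathbb E[\zeta_i\mid\mathbf X],\qquad\Xi=\mathbb E[\hat U^T\hat U],\qquad\Omega(Z_1)=\operatorname{Cov}(\hat\zeta_1\mid Z_1).$$
By the tower property, $\mathbb E[\hat\zeta_1\mid Z_1]=\mu(Z_1)$.

The next two lemmas hold when $\theta_0$ is small enough, independently of $D$, and $\delta$ is small enough given $D$. Their constants may depend on $D$ but not on $\delta$.

**Lemma 2.** (a) We have $\mathbb E\|\mathcal C\|_{op}=o(1)$ and $\mathbb E\|\hat U\|_F^4\le C\delta^4+o(1)$. The same holds for the posterior given $N-1$ rows.

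(b) We have $\kappa\,\Xi=\mathbb E[\mu\mu^T]+\mathbb E[\Omega\,(I-S^{-1})]+o(1)$.

**Lemma 3.** We have $\mathbb E\|\Omega(Z_1)-S(Z_1)\,\Xi\,S(Z_1)\|_{op}\le C\delta^{7/3}+o(1)$.

For large $N$, we have $\Xi=O(\delta^2)$. Also $S=I+\chi J+O(\delta^2)$ and $\mathbb E\chi=0$. Substituting Lemma 3 into Lemma 2(b) therefore gives
$$\kappa\,\Xi=\delta^2\,\mathbb Ef^2\,\mathbf 1\mathbf 1^T+\kappa r\,J\Xi J+O(\delta^{7/3}).$$
Solving entrywise,
$$\Xi_{ll'}=\frac{\delta^2\,\mathbb Ef^2}{\kappa(1-r\theta_l\theta_{l'})}+O(\delta^{7/3}). \tag{13}$$

For $\alpha\in\mathbb R^D$, define the perturbation and its posterior mean by
$$h=\Big(h_0,\ \frac\rho\delta U\alpha\Big),\qquad\hat h=\mathbb E[h\mid\mathbf X].$$
Let $\nu=\mathbf X\hat h$, so that $\nu_i=Z_i^Th_0+(\rho/\delta)\,\alpha^T\hat\zeta_i$. Put $M_k=\sum_l\alpha_l\theta_l^k$.

We split $\mathbb E[\nu_1^2\mid Z_1]$ into squared mean and variance, apply Lemma 3, and expand (13) as a geometric series. For large $N$, this gives
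$$\mathbb E\mathcal I=\mathbb E\frac{(Z^Th_0+\rho M_0f)^2}{g_0}+\frac{\rho^2\,\mathbb Ef^2}\kappa\sum_{k\ge0}r^k\,\mathbb E\frac{(M_k+\chi M_{k+1})^2}{g_0}+O(\delta^{1/3}), \tag{14}$$
where the implied constant depends on $D$ and $\alpha$. If every $M_k$ were equal to one, then by (10) and (11) the two main terms would add up to $\mathbb E[g_0a^2]+\rho\,\mathbb Ef^2=V$.

We can come arbitrarily close to this. Consider the Hilbert space of sequences with squared norm $\sum_k\bar r^kx_k^2$. Suppose that $x$ is orthogonal to $(\theta_l^k)_{k\ge0}$ for every $l\ge1$. The power series $\sum_k\bar r^kx_k\theta^k$ converges for $|\theta|\le1$ and has zeros accumulating at the origin, so $x=0$. These sequences therefore have dense span.

Hence, for any $\gamma\in(0,1)$, there are $D$ and $\alpha$, not depending on $N$, with $\sum_k\bar r^k(M_k-1)^2\le\gamma^2$. The main terms of (14) then add up to at most $V+C\gamma$, where $C$ does not depend on $D$ or $\alpha$. Choosing first $\gamma$ and then $\delta$ small gives condition (iii) of Lemma 1.

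#### 6.1.3 Conclusion of proof

Constants may now depend on $D$, $\alpha$, $\delta$ and $t$. In the original coordinates, $th$ becomes $v=t\Lambda^{-T}h$, with $\|v\|_2\le C$ and $v_j=tV$.

Let $\tau=(\sqrt n/s)^{1/2}$, which tends to zero. Independently for each $k\ne j$, round $v_k$ at random to one of the two nearest points of $\tau\mathbb Z$, preserving its mean. Leave $v_j$ unchanged, and call the result $\tilde v$. Our prior is the law of
$$(P_U,\ \beta^0+\tilde v/\sqrt N,\ g_0).$$

For $k\ne j$, we have $\mathbb P(\tilde v_k\ne0\mid U)\le|v_k|/\tau$ and $\operatorname{Var}(\tilde v_k\mid U)\le\tau|v_k|$. Therefore
$$\mathbb E\|\tilde v\|_0\le1+C\sqrt n/\tau=o(s),\qquad\mathbb E\|\tilde v\|_2^2\le C+C\tau\sqrt n=o(N).$$
With Step 1 and Assumption 2, this proves condition (i).

For condition (ii), we work on $\mathcal E$, where $\Sigma_N=\mathbf X^TW^{-1}\mathbf X/N$ has bounded norm in either coordinate system. We make two comparisons.

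First condition on $(U,\mathbf X)$, and let $e=(\tilde v-v)/\tau$. By Lemmas 6 and 7, the divergence of the law of $y$ under the rounded vector from its law under $v$ is at most
$$\mathbb E_{e'}\log\mathbb E_e\exp(\tau^2e^T\Sigma_Ne')\le C\tau^4\sum_k(v_k/\tau)^2\le C\tau^2.$$
So we may replace $\tilde v$ by $v$.

Next condition only on $\mathbf X$, and let $h,h'$ be independent posterior draws. By Lemma 6, the divergence of the conditional law of $y$ from its law under $\mathbb Q_t$ is at most
$$\mathbb E_{h'}\log\mathbb E_h\exp\{t^2(h-\hat h)^T\Sigma_N(h'-\hat h)\}.$$
Given $h'$, the exponent is bounded, has mean zero, and has variance at most $C\|\mathcal C\|_{op}$. The divergence is thus at most $C\|\mathcal C\|_{op}$.

Lemma 2(a) and Pinsker's inequality now give condition (ii). Lemma 1 completes the proof. ∎

### 6.2 Proof of Theorem 2

By Proposition 1, $V:=V^{\rm ols}_{jj}=\mathbb E[g_0a_0^2]$ equals $V^*_{jj}+o(1)$. Here $Z$ is a linear function of $X_T$, and $a_0=Z^Tu$. Redefine
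$$h_0=\mathbb E[g_0a_0Z],\qquad f=g_0a_0-Z^Th_0.$$
Then $\mathbb E[fZ]=0$, $\|f\|_{\psi_2}\le C$ and $u^Th_0=V$.

**The prior.** Let $s_0=\min(s/4,\sqrt N)$. For every constant $M$,
$$\frac{s_0^2}p\big\{\cosh(M\sqrt N/s_0)-1\big\}\to0. \tag{15}$$
If $s_0=\sqrt N$, this holds because $N/p\to0$. Otherwise $\sqrt n/s\to\infty$, and (7) gives $\sqrt N/s_0=o(\log(\sqrt n/s))$, which again implies (15).

Let $e\in\{0,\pm1\}^p$ have i.i.d. symmetric coordinates, each nonzero with probability $s_0/p$. Condition $e$ on the event $s_0/2\le\|e\|_0\le2s_0$, which has probability at least $1/2$ for large $N$. Put
$$U_e=\tilde\Sigma^{1/2}e/\|\tilde\Sigma^{1/2}e\|_2.$$

We use the design (12) with $D=1$, $J=0$, $U=U_e$ and $\delta=AN^{-1/4}$, where $A\ge1$ is a constant. Thus $S=1-\delta^2\mathbb Ef^2$. We take $\omega=g_0$, and define $\beta^*$ by
$$X^T\beta^*=X^T\beta^0+\frac t{\sqrt N}\Big(Z^Th_0+\frac\zeta\delta\Big).$$
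Since $\zeta$ is a multiple of $e^T\tilde X$, the vector $\beta^*$ has at most $|T|+2s_0\le s$ nonzero entries in the original coordinates. Moreover $\beta_j^*=\beta_j^0+tV/\sqrt N$ and $\|\beta^*-\beta^0\|_2\to0$. As in Section 6.1.1, the design lies in $\mathcal P$ and is within total variation distance $o(1)$ of $P_0$. This proves condition (i) of Lemma 1.

**Removing the hidden direction.** For every $e$,
$$y_i-X_i^T\beta^0\mid Z_i\ \sim\ N\Big(\frac{t\,g_0a_0}{\sqrt N},\ g_0+\frac{t^2S}{A^2\sqrt N}\Big). \tag{16}$$
Let $\mathbb Q_t'$ be the law under which the pairs $(Z_i,y_i)$ follow (16) and the $G_i$ are independent standard Gaussian vectors.

Under the triple indexed by $e$, the conditional law of $\zeta_i$ given $(Z_i,y_i)$ is $N(\mu',S')$, with parameters that do not depend on $e$. The Gaussian conditioning formulas give $0\le1-S'\le C\delta^2$ and $\|\mu'\|_{\psi_2}\le C\delta$, where $C$ depends on $t$.

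The likelihood ratio of one observation with respect to $\mathbb Q_t'$ is the density of $N(\mu',S')$ relative to $N(0,1)$, evaluated at $U_e^TG_i$. Its second moment is
$$\mathbb E\Big[\{S'(2-S')\}^{-1/2}\exp\frac{\mu'^2}{2-S'}\Big]\le1+C\delta^2.$$
Apply Lemma 8 with $k=1$, conditionally on $(Z_i,y_i)$. The likelihood ratios $\mathsf L_e$ of the full sample then satisfy
$$\mathbb E_{\mathbb Q_t'}[\mathsf L_e\mathsf L_{e'}]\le\big(1+C\delta^2|U_e^TU_{e'}|\big)^N\le\exp|e^THe'|,\qquad H=\frac{CA^2\sqrt N}{s_0}\,\tilde\Sigma.$$

Fix $M\ge1$. By Jensen's inequality, the logarithm of the conditioned average of $\exp|e^THe'|$ over $e$ is at most
$$\frac1M\Big\{\log4+\log\mathbb E_e\exp(Me^THe')+\log\mathbb E_e\exp(-Me^THe')\Big\}.$$
Here $\mathbb E_e$ is the unconditioned expectation, and we used that both expectations are at least one. Removing the conditioning on $e'$ costs a factor of at most two.

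By Lemmas 6 and 7 and by (15), the divergence of the marginal law of the data from $\mathbb Q_t'$ is at most $2\log4/M+o(1)$. Since $M$ is arbitrary, it tends to zero.

Finally, deleting the extra variance in (16) changes the law of the sample by at most $Ct^2/A^2$ in total variation, with $C$ independent of $t$ and $A$. For large $A$, this gives condition (ii) with $\nu_i=(g_0a_0)(Z_i)$. Condition (iii) holds because $\mathbb E\mathcal I=\mathbb E[g_0a_0^2]=V$. ∎

### 6.3 Proof of Theorem 3

Let $\Delta=\beta^*-\hat\beta$. By [21, Theorem 1], $\|\Delta\|_2=O_{\mathbb P}(\sqrt{s\log n/N_0})=o_{\mathbb P}(1)$. That theorem is stated for centered designs, and its proof uses the variances only through $W_i\le L_2$. Multiplying each pair $(X_i,y_i)$ by an independent random sign centers the design without changing the Lasso.

We condition on the first $N_0$ observations, and so treat $\hat\beta$ as deterministic with $\|\Delta\|_2\to0$. Steps 2–5 of the algorithm are equivariant under the change to canonical coordinates.

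#### 6.3.1 Part (a)

Let $H=\mathbb EA_b=I-\hat\Gamma\,\mathbb E_P[\hat wXX^T]$. Then $\mathbb E\xi_b=(I-H)\Delta$ and $\mathbb E\xi_b^0=\Delta$. Since the blocks in each tuple are distinct,
$$\mathbb E\tilde\beta-\hat\beta=\sum_{k<K}H^k(I-H)\Delta+H^K\Delta=\Delta.$$
This proves unbiasedness.

Suppose that $n\asymp N$. By a *word* we mean a product of boundedly many factors, or a sum of boundedly many such products. Each factor is either a deterministic matrix of bounded operator norm, or has the form $m^{-1}\sum_{i\in I_b}\phi(X_i)X_iX_i^T$ with $\phi$ bounded.

**Lemma 4.** If $F$ is a word, then $\|F\|_{op}$ has bounded moments of every order. Also, $\operatorname{Var}(v^TFv')\le C\|v\|_2^2\|v'\|_2^2/N$ for deterministic $v$ and $v'$.

We have $\sum_ia_iX_i^T=u^TF$ for a word $F$, and the calculation above shows that $\mathbb EF=I$. By Lemma 4,
$$\sqrt N(\tilde\beta_j-\beta_j^*)=\sqrt N\sum_ia_i\varepsilon_i+\sqrt N\,u^T(F-I)\Delta=\sqrt N\sum_ia_i\varepsilon_i+o_{\mathbb P}(1).$$
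Given the design, the leading term is exactly $N(0,V_N)$, where $V_N=N\sum_ia_i^2W_i$.

Lemma 4 also gives $\sum_ia_iX_i^Tu=\|u\|_2^2+o_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality, $V_N\ge L_1\|u\|_2^2-o_{\mathbb P}(1)$.

For $i\in I_b$, we can write $ma_i=u^T(\hat w_iF_b+F_b')X_i$, where the words $F_b$ and $F_b'$ do not involve block $b$. Hence $\mathbb E(ma_i)^4\le C$, and $V_N=u^TF''u$ for a word $F''$. The fourth moment bound gives
$$\mathbb E\Big[N\sum_ia_i^2(\varepsilon_i^2-W_i)\Big]^2\le\frac CN,\qquad\mathbb E\Big[N\sum_ia_i^2(X_i^T\Delta)^2\Big]\le C\|\Delta\|_2^2.$$
Together with Lemma 4, these bounds imply
$$\hat V=V_N+o_{\mathbb P}(1)=\mathbb EV_N+o_{\mathbb P}(1). \tag{17}$$
Slutsky's theorem proves part (a).

If $K=0$, then $a_i=u^TX_i/(Bm)$. Each use of Lemma 4 is then a variance bound for an i.i.d. average, so no restriction on $n$ is needed.

#### 6.3.2 Part (b)

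With $w=1/(g_0+\rho)$ and $\Gamma=(\mathbb E_0[wXX^T])^{-1}$, define
$$Q=\Gamma\,\mathbb E_0[w^2g_0XX^T]\,\Gamma,\qquad Q_0=\mathbb E_0[g_0XX^T],\qquad R=\mathbb E_0[(I-w\Gamma)XX^T(I-w\Gamma)].$$
By (17), it suffices to compute $\mathbb EV_N=N\,\mathbb E(\sum_ia_i\varepsilon_i)^2$. For the rest of the proof, we therefore replace $\hat\varepsilon_i$ by $\varepsilon_i$ in $\xi_b$ and $\xi_b^0$. Let $\bar A_b=A_b-H$.

**Lemma 5.** In operator norm, $H=o(1)$, $m\,\mathbb E\xi_b\xi_b^T=Q+o(1)$, and $m\,\mathbb E\xi_b^0(\xi_b^0)^T=Q_0+o(1)$. Uniformly over deterministic matrices $M$,
$$\mathbb E[\bar A_bM\bar A_b^T]=\frac{\operatorname{tr}M}m\,R+o(1)\|M\|_{op}. \tag{18}$$
The statement about $\xi_b^0$ holds for any $n$, and the others hold for $n\asymp N$.

If $K=0$, then $\mathbb EV_N=u^TQ_0u+o(1)=V^{\rm ols}_{jj}+o(1)$, and Proposition 1 gives the claim.

Now let $n\asymp N$ and $K\ge1$. By Lemmas 4 and 5, replacing each $A_b$ by $\bar A_b$ changes $\sqrt N\sum_ia_i\varepsilon_i$ by $o(1)$ in $L^2$. Consider two of the resulting terms $u^T\bar A_{b_1}\cdots\bar A_{b_k}\xi_{b_{k+1}}$, with $\xi^0$ in place of $\xi$ when $k=K$.

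The two terms are uncorrelated unless their last blocks agree, because the errors are conditionally independent and centered. They are also uncorrelated unless their other blocks agree as sets, because $\mathbb E\bar A_b=0$. Two cases remain.

*The orders differ.* Some blocks $b$ and $b'$ then occur in opposite orders, and $m$ times the covariance has the form
$$\mathbb E\big[v^T\bar A_b\,(F_1\bar A_{b'}F_2)\,\bar A_b^T\,F_3\bar A_{b'}^Tv'\big].$$
Here $v,v',F_1,F_2,F_3$ are independent of blocks $b$ and $b'$, and their norms have bounded moments. Integrating out block $b$ with (18) gives
$$\mathbb E\Big[\frac{\operatorname{tr}(F_1\bar A_{b'}F_2)}m\cdot v^TRF_3\bar A_{b'}^Tv'\Big]+o(1).$$
The first factor is bounded in $L^2$. Given the other blocks, the second factor is a centered average over block $b'$, so its $L^2$ norm is $O(m^{-1/2})$. The expression is therefore $o(1)$.

*The orders agree.* For $k\ge1$, we apply (18) repeatedly, starting from the innermost block. This shows that $m$ times the variance is
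$$\frac{\operatorname{tr}Q}m\Big(\frac{\operatorname{tr}R}m\Big)^{k-1}u^TRu+o(1),$$
with $Q_0$ in place of $Q$ when $k=K$. For $k=0$, it is $u^TQu+o(1)$.

Put $q=\operatorname{tr}Q/N$, $q_0=\operatorname{tr}Q_0/N$ and $r_1=\operatorname{tr}R/N$. There are $B(B-1)\cdots(B-k)$ tuples of length $k+1$, and $N/m\to B$. Hence
$$\mathbb EV_N=u^TQu+u^TRu\,\Big\{\sum_{k=1}^{K-1}c_k\,q\,r_1^{k-1}+c_K\,q_0\,r_1^{K-1}\Big\}+o(1), \tag{19}$$
where $c_k=\prod_{l=1}^k(1-l/B)^{-1}$ lies between $1$ and $1+K(K+1)/B$.

Expanding the definition of $R$ gives $R=\Gamma\,\mathbb E_0[w^2XX^T]\,\Gamma-I$. Consequently,
$$Q+\rho R=\Gamma-\rho I,\qquad Q\succeq L_1(R+I)\succeq L_1I. \tag{20}$$
The matrix $\Gamma$ is block diagonal, and its $G$ block is $I_p/\mathbb E_0w$. By (4), $1/\mathbb E_0w-\rho=\rho/\kappa$. Taking traces in (20) gives
$$q+\rho r_1=\rho+o(1),\qquad q\ge\kappa L_1.$$
Since $\rho\le\kappa L_2$, it follows that $r_1\le\bar r+o(1)$ and $\sum_{k=1}^{K-1}qr_1^{k-1}=\rho(1-r_1^{K-1})+o(1)$.

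The braces in (19) therefore equal $\rho+O(K^2/B+\bar r^{K-1})+o(1)$. By (20), $u^T(Q+\rho R)u=V^*_{jj}$, which proves part (b). ∎

#### 6.3.3 Proof of Corollary 1

The upper limits are bounded by Theorems 1 and 2. For the lower limits, fix $\gamma>0$. By Theorem 3, there are $B$ and $K$ for which the coverage of $\tilde\beta_j$ has lower limit at least $2\Phi(z)-1-\gamma$ along every sequence in $\mathcal M(\eta_N)$ with $\eta_N\to0$. If $\lim_{\eta\downarrow0}\liminf_N\mathcal R_N(\eta,z)$ were smaller than this number, a diagonal argument would produce a sequence that violates it. Now let $\gamma\downarrow0$. ∎

## A Proofs

### A.1 Proof of Lemma 1

Draw $t\sim N(0,\epsilon^{-1/2})$, and put $\hat t=\sqrt N(\hat b-\beta_j^0)/V$. The event in the definition of $\mathcal R_N$ is $|\hat t-t|\le z'$, where $z'=(z+o(1))/\sqrt V$.

By (i), (ii) and dominated convergence, the smallest probability of this event over $\mathcal M(\eta)$ is at most its average probability under $\mathbb Q_t$, plus $\sqrt\epsilon+o(1)$.

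In the family $\mathbb Q_t$, the posterior of $t$ is normal with variance $(\mathcal I+\sqrt\epsilon)^{-1}$. The average probability is therefore at most
$$\mathbb E\Big[2\Phi\Big(z'\sqrt{\mathcal I+\sqrt\epsilon}\Big)-1\Big].$$
The integrand is increasing and concave in $\mathcal I$. Apply Jensen's inequality and (iii), and then let $\epsilon\downarrow0$. ∎

### A.2 Proof of Lemma 2

Let $\ell(\zeta,z)$ be the log density of $N(\mu(z),S(z))$ relative to $N(0,I_D)$. The posterior density of $U$ is proportional to $\exp\sum_i\ell(U^TG_i,Z_i)$. The gradient of the exponent in $U$ is $\sum_iG_i\dot\ell_i^T$, where
$$\dot\ell_i=\zeta_i-S_i^{-1}(\zeta_i-\mu_i).$$
Write $p^{-1}\sum_iG_i\dot\ell_i^T=\mathcal LU+F$, where
$$\mathcal LY=\frac1p\sum_iG_iG_i^TY(I-S_i^{-1}),\qquad F=\frac1p\sum_iG_i\mu_i^TS_i^{-1}.$$
The operator $\mathcal L$ is self-adjoint for the Frobenius inner product. On $\mathcal E$, its norm is at most $C_0(N/p)\max_i\|I-S_i^{-1}\|_{op}$, which is at most $1/2$ when $\theta_0$ and $\delta$ are small. Also, $\|F\|_F^2\le CN^{-1}\sum_i\|\mu_i\|_2^2$ on $\mathcal E$.

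Under the prior, given the other columns, each column of $U$ is uniform on a sphere of dimension $p-D$. The tangent projection of that sphere is $I-UU^T$. On a unit sphere of dimension $k$, the integral of the tangential gradient of a function $\varphi$ equals $k\int\varphi(x)\,x$. Applying this identity column by column gives, for any smooth $\psi(U)$,
$$(p-D)\,\mathbb E[\psi U\mid\mathbf X]=\mathbb E\Big[(I-UU^T)\Big(\psi\sum_iG_i\dot\ell_i^T+\nabla\psi\Big)\Bigm|\mathbf X\Big].$$

Now $UU^T\sum_iG_i\dot\ell_i^T=U\sum_i\zeta_i\dot\ell_i^T$. Given $U$, the matrices $\zeta_i\dot\ell_i^T$ are i.i.d. with bounded second moments, and their mean is $\mathbb E\zeta\zeta^T-I=0$. Hence, whenever $|\psi|\le2\sqrt D$ and $\|\nabla\psi\|_F\le1$,
$$\big\|\mathbb E[\psi\,(U-\mathcal LU-F)\mid\mathbf X]\big\|_F\le\epsilon_N:=\frac Cp\Big(1+\mathbb E\Big[\Big\|\sum_i\zeta_i\dot\ell_i^T\Big\|_F\Bigm|\mathbf X\Big]\Big), \tag{A.1}$$
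and $\mathbb E\epsilon_N=O(N^{-1/2})$.

Take $\psi=\operatorname{tr}\{Y^T(U-\hat U)\}$ with $\|Y\|_F=1$. Then (A.1) reads $\|(I-\mathcal L)\mathcal CY\|_F\le\epsilon_N$, so $\|\mathcal C\|_{op}\le2\epsilon_N$ on $\mathcal E$.

Take $\psi=1$. Then
$$\|\hat U-\mathcal L\hat U-F\|_F\le\epsilon_N, \tag{A.2}$$
so $\|\hat U\|_F\le2\|F\|_F+2\epsilon_N$ on $\mathcal E$. Since $\|\mathcal C\|_{op}$ and $\|\hat U\|_F^2$ never exceed $D$, part (a) follows. The argument is the same with $N-1$ rows.

For part (b), multiply the matrix in (A.2) by $\hat U^T$ on the left. This gives
$$\hat U^T\hat U=\frac1p\sum_i\hat\zeta_i\big\{\mu_i+(I-S_i^{-1})(\hat\zeta_i-\mu_i)\big\}^T+O(\epsilon_N).$$
Take expectations, and use exchangeability of the rows, $\mathbb E[\hat\zeta_1\mid Z_1]=\mu_1$ and $p/N=\kappa+o(1)$. ∎

### A.3 Proof of Lemma 3

Let $\langle\cdot\rangle$ denote the posterior average over $U$ given $X_2,\dots,X_N$. Let $\hat U_-$ and $\mathcal C_-$ be the corresponding mean and covariance, and let $\Xi_-=\mathbb E\hat U_-^T\hat U_-$. For two independent posterior draws and large $N$, Lemma 2(a) gives
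$$\mathbb E\big\langle\|U^TU'\|_F^2\big\rangle\le\mathbb E\|\hat U_-\|_F^4+2D^2\,\mathbb E\|\mathcal C_-\|_{op}\le C\delta^4. \tag{A.3}$$

The variable $Z_1$ is independent of $(U,X_2,\dots,X_N)$, and we fix $Z_1=z$. Write $C_z$ for any quantity of the form $C(1+f(z)^2)^C\exp\{C\delta^2f(z)^2\}$. For small $\delta$, its expectation is bounded.

Let $\mathbb P'$ be the law under which $X_2,\dots,X_N$ have their marginal distribution and $G_1\sim N(0,I_p)$ is independent of them. With $\zeta=U^TG_1$, put
$$\Psi_0=\langle e^{\ell(\zeta,z)}\rangle,\qquad\Psi_1=\langle(\zeta-\mu)e^{\ell(\zeta,z)}\rangle,\qquad\bar\Psi_1=S\hat U_-^TG_1.$$
The true conditional law of $(G_1,X_2,\dots,X_N)$ has density $\Psi_0$ with respect to $\mathbb P'$. By Bayes' rule, $\hat\zeta_1-\mu=\Psi_1/\Psi_0$. Therefore
$$\Omega(z)=\mathbb E'[\Psi_1\Psi_1^T/\Psi_0]. \tag{A.4}$$

We may assume $\|S-I\|_{op}\le1/10$. Then $(1+\|\zeta-\mu\|_2^2)e^\ell$ has norm at most $C_z$ in $L^4(N(0,I_D))$. In $L^2(N(0,I_D))$, the projections of $e^\ell$ and $(\zeta-\mu)e^\ell$ onto affine functions are $1+\mu^T\zeta$ and $S\zeta$.

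Apply Lemma 8 with $k=2$ to the two remainders, and use (A.3). Since also $\mathbb E'(\mu^T\hat U_-^TG_1)^2\le C_z\delta^4$, we obtain
$$\mathbb E'(\Psi_0-1)^2\le C_z\delta^4,\qquad\mathbb E'\|\Psi_1-\bar\Psi_1\|_2^2\le C_z\delta^4.$$
Moreover, $\mathbb E'\bar\Psi_1\bar\Psi_1^T=S\,\Xi_-S$ and $\mathbb E'\|\bar\Psi_1\|_2^4\le C\delta^4$.

Let $\mathcal G=\{|\Psi_0-1|\le\delta^{1/3}\}$, so that $\mathbb P'(\mathcal G^c)\le C_z\delta^{10/3}$. We treat $\mathcal G^c$ and $\mathcal G$ separately.

By the Cauchy–Schwarz inequality, $\|\Psi_1\|_2^2/\Psi_0\le\langle\|\zeta-\mu\|_2^2e^\ell\rangle$, and the right side has $L^4(\mathbb P')$ norm at most $C_z$. By Hölder's inequality, $\mathcal G^c$ contributes at most $C_z\delta^{5/2}$ to (A.4).

For the event $\mathcal G$, we have
$$\|\Psi_11_{\mathcal G}-\bar\Psi_1\|_{L^2(\mathbb P')}\le C_z\delta^2+C\delta\,\mathbb P'(\mathcal G^c)^{1/4}\le C_z\delta^{11/6}.$$
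So $\mathbb E'[\Psi_1\Psi_1^T1_{\mathcal G}]$ differs from $S\,\Xi_-S$ by at most $C_z\delta^{17/6}$. Inserting the factor $1/\Psi_0$ changes it by at most $C_z\delta^{7/3}$. Altogether,
$$\|\Omega(z)-S\,\Xi_-S\|_{op}\le C_z\delta^{7/3}.$$

It remains to replace $\Xi_-$ by $\Xi$. By Bayes' rule and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\hat U-\hat U_-\|_F\mid Z_1=z\big]=\mathbb E'\big\|\langle(U-\hat U_-)e^\ell\rangle\big\|_F\le\mathbb E'\big[\|\mathcal C_-\|_{op}^{1/2}\langle e^{2\ell}\rangle^{1/2}\big]\le C_z\big(\mathbb E\|\mathcal C_-\|_{op}\big)^{1/2}.$$
Both posterior means are bounded, so Lemma 2(a) gives $\Xi-\Xi_-=o(1)$. ∎

### A.4 Proof of Lemma 4

By [20, Theorem 5.39], an $m\times n$ matrix with independent isotropic sub-Gaussian rows has norm at most $\sqrt m+C\sqrt n+t$ with probability at least $1-2e^{-t^2/C}$. Since $n\lesssim m$, the norm of every factor of a word has bounded moments. Hölder's inequality gives the first claim.

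Let $F^{(i)}$ be obtained from $F$ by deleting the $i$th summand wherever it occurs. After expanding, $v^T(F-F^{(i)})v'$ is a sum of boundedly many terms. Each is at most
$$\frac Cm\,|v^TF_0X_i|\,\Big(\prod_{l=1}^{k-1}\frac{|X_i^TF_lX_i|}m\Big)\,|X_i^TF_kv'|$$
in absolute value, where the $F_l$ are independent of $X_i$ and their norms have bounded moments. By sub-Gaussianity and Hölder's inequality, each term has $L^2$ norm at most $C\|v\|_2\|v'\|_2/m$. The Efron–Stein inequality gives the second claim. ∎

### A.5 Proof of Lemma 5

For any function $\varphi$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_P\varphi-\mathbb E_0\varphi|\le\big\{2\eta_N(\mathbb E_P\varphi^2+\mathbb E_0\varphi^2)\big\}^{1/2}. \tag{A.5}$$
Unit linear forms in $X$ have bounded fourth moments. So, for bounded $\phi$ and $\phi'$,
$$\mathbb E_0|\phi-\phi'|\to0\quad\Longrightarrow\quad\big\|\mathbb E_P[\phi XX^T]-\mathbb E_0[\phi'XX^T]\big\|_{op}\to0. \tag{A.6}$$
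By (3) and Assumption 2, $\mathbb E_0|\omega-g_0|\to0$ and $\mathbb E_0|\hat g-g_0|\to0$. The first limit and (A.6) prove the statement about $\xi_b^0$.

Let $n\asymp N$. The derivative of $\rho\mapsto\mathbb E_0[\rho/(g_0+\rho)]$ is bounded below on $[\kappa L_1,\kappa L_2]$. Hence $\hat\rho-\rho\to0$ and $\mathbb E_0|\hat w-w|\to0$. Put $Y=(I-\hat w\hat\Gamma)X$. Then (A.6) gives $\hat\Gamma=\Gamma+o(1)$, the statements about $H$ and $\xi_b$, and $\mathbb E_PYY^T=R+o(1)$.

Now let $\|M\|_{op}\le1$. Under $P_0$, the part of $X^TMX$ that involves only $G$ has variance at most $2p$. The remaining part is at most $\|Z\|_2^2+2\|Z\|_2\|G\|_2$ in absolute value, which is $o(N)$ in $L^2$ because $n-p=o(N)$. Thus
$$\mathbb E_0(X^TMX-\operatorname{tr}M)^2=o(N^2),$$
uniformly in $M$. By (A.5), the same holds under $P$.

Finally, $\bar A_b=m^{-1}\sum_{i\in I_b}(Y_iX_i^T-H)$, so
$$\mathbb E[\bar A_bM\bar A_b^T]=\frac1m\Big\{\mathbb E_P[(X^TMX)\,YY^T]-HMH^T\Big\}.$$
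Unit linear forms in $Y$ have bounded fourth moments. By the Cauchy–Schwarz inequality, replacing $X^TMX$ by $\operatorname{tr}M$ changes the right side by $o(1)$ in operator norm. This proves (18). ∎

## B Additional supporting results

**Proof of Proposition 1.** Work in the original coordinates, and let $\Gamma=(\mathbb E_0[XX^T/(g_0+\rho)])^{-1}$. For feasible $a$, we have $\mathbb E_0(a-a_0)^2=\mathbb E_0a^2-(\Sigma_x^{-1})_{jj}$. The objective in (5) therefore equals $\mathbb E_0[(g_0+\rho)a^2]-\rho(\Sigma_x^{-1})_{jj}$.

A feasible $a$ minimizes this exactly when $(g_0+\rho)a$ is linear in $X$. That gives $a=X^T\Gamma e_j/(g_0+\rho)$ and the value $V^*_{jj}$. The same argument with $\rho=0$ gives $\Theta^*_{jj}$, while $a=a_0$ has objective value $V^{\rm ols}_{jj}$. The two inequalities follow.

If $V^*_{jj}=\Theta^*_{jj}$, the penalty vanishes at the minimizer, so $a=a_0$ and $V^*_{jj}=V^{\rm ols}_{jj}$. If $V^*_{jj}=V^{\rm ols}_{jj}$, then $(g_0+\rho)a_0$ is linear. So is $g_0a_0$, and hence $a_0$ is also optimal for $\rho=0$. In both cases $\Theta^*_{jj}=V^{\rm ols}_{jj}$.

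Finally, with $b=a-a_0$, the objective is at least
$$V^{\rm ols}_{jj}+2\,\mathbb E_0[g_0a_0b]+\rho\,\mathbb E_0b^2\ \ge\ V^{\rm ols}_{jj}-\mathbb E_0[g_0^2a_0^2]/\rho,$$
and $\rho\ge L_1n/N$. ∎

The remaining lemmas are standard tools for mixture lower bounds.

**Lemma 6.** Let $\mathbb P_e$ have density $\mathsf L_e$ with respect to $\mathbb Q$, and let $e,e'$ be i.i.d. Then
$$\mathrm{KL}(\mathbb E_e\mathbb P_e\,\|\,\mathbb Q)\le\mathbb E_{e'}\log\mathbb E_e\,\mathbb E_{\mathbb Q}[\mathsf L_e\mathsf L_{e'}].$$
If $\mathbb Q=N(b,W)$ and $\mathbb P_e=N(b+b_e,W)$, then $\mathbb E_{\mathbb Q}[\mathsf L_e\mathsf L_{e'}]=\exp(b_e^TW^{-1}b_{e'})$.

*Proof.* The divergence equals $\mathbb E_{e'}\mathbb E_{\mathbb P_{e'}}\log\mathbb E_e\mathsf L_e$. Apply Jensen's inequality to the middle expectation. The second statement is a Gaussian integral. ∎

**Lemma 7.** Let $e,e'$ be i.i.d. vectors with independent centered coordinates, with $|e_k|\le1$ and $\mathbb Ee_k^2=\pi_k$. Let $H$ be symmetric with $\|H\|_{op}\le x$, and suppose that $(\cosh x-1)\max_k\pi_k\le1$. Then
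$$\mathbb E_{e'}\log\mathbb E_e\exp(e^THe')\le C(\cosh x-1)\sum_k\pi_k^2.$$

*Proof.* For real $b$,
$$\mathbb E\exp(be_k)\le1+\pi_k\{\exp|b|-1-|b|\}\le\exp\{2\pi_k(\cosh b-1)\}.$$
Applying this first to $e$ and then to $e'$ bounds the left side by
$$2\sum_k\pi_k\Big[\exp\Big\{2\sum_l\pi_l(\cosh H_{kl}-1)\Big\}-1\Big].$$
We have $\cosh H_{kl}-1\le(H_{kl}/x)^2(\cosh x-1)$ and $\sum_l(H_{kl}/x)^2\le1$, so each exponent is at most 2. The last display is therefore at most $C(\cosh x-1)\sum_{k,l}\pi_k\pi_l(H_{kl}/x)^2$. Conclude with $2\pi_k\pi_l\le\pi_k^2+\pi_l^2$. ∎

**Lemma 8.** Let $G\sim N(0,I_p)$, and let $U,U'\in\mathbb R^{p\times D}$ have orthonormal columns. If $\varphi\in L^2(N(0,I_D))$ is orthogonal to all polynomials of degree less than $k$, then
$$\big|\mathbb E[\varphi(U^TG)\,\varphi(U'^TG)]\big|\le\|U^TU'\|_{op}^k\,\|\varphi\|_{L^2}^2.$$

*Proof.* Rotate $U^TG$ and $U'^TG$ by the singular vectors of $U^TU'$. Their coordinates then form independent pairs, whose correlations are the singular values $\sigma_l$. By Mehler's formula, normalized Hermite polynomials of the two rotated vectors are uncorrelated unless they have the same multi-index $(k_l)$. In that case their correlation is $\prod_l\sigma_l^{k_l}$. Expand both functions in these polynomials and apply the Cauchy–Schwarz inequality. ∎
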